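# Anchored and Smoothed Rounding: Sharp Consistency Bounds for n Points of a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometric rounding of Ge, He, Ye and Zhang rounds points of a simplex to its vertices, preserves expectations, and stretches expected distances by at most 2. More generally, it splits a set of $r$ points with probability at most $r$ times the least possible for that set. We improve both guarantees for an input of $n$ points that the algorithm may inspect, keeping expectations exact.

Our first scheme has stretch $2-2/n$ on every pair, which is optimal for every $n\ge2$ when the number of labels is unrestricted. It gives a deterministic $(2-2/n)$-approximation for uniform metric labeling.

Our second scheme takes a tolerance $\varepsilon$. Every set whose least possible splitting probability is at most $\varepsilon$ is split with probability $O(\varepsilon\log n)$, whatever its size. This order is optimal for $\varepsilon\le 1/\log_2 n$. The tolerance must be fixed in advance: one rounding that serves all tolerances can be forced to lose a factor polynomial in $n$.

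**Keywords:** randomized rounding; correlated sampling; metric labeling; consistent labeling; integrality gap.

## 1. Introduction

Linear relaxations of assignment problems describe each of $n$ objects by a probability vector $x^i$ on $k$ labels. A *rounding* is a joint distribution of labels $L_1,\dots,L_n$. It is *unbiased* if $\Pr(L_i=l)=x^i_l$ for all $i$ and $l$. A set $S$ of objects is *split* if its members do not all receive the same label. Many objectives charge for splits, so one wants an unbiased rounding that seldom splits similar objects.

For a nonempty set $S$ define

$$\alpha(S)=1-\sum_l\min_{i\in S}x^i_l,\qquad \rho(S)=\sum_l\Big(\max_{i\in S}x^i_l-\min_{i\in S}x^i_l\Big).$$

The number $\alpha(S)$ is the least splitting probability that an unbiased rounding can achieve for $S$ alone. Write $\delta(x,y)=\frac12\|x-y\|_1$. For a pair, $\alpha=\delta$ and $\rho=2\delta$.

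Kleinberg and Tardos [10] gave an unbiased rounding that splits each pair with probability at most $2\delta$. Krauthgamer and Roughgarden [11] extended the analysis to sets. Ge, He, Ye and Zhang [8] introduced the geometric rounding, also known as exponential clocks [5]. Their Theorems 3, 5 and 15 show that it is unbiased and that

$$\Pr(S\text{ is split})\le\rho(S)\le|S|\,\alpha(S).\tag{1}$$

Their proof gives the finer bound $\rho(S)/\sum_l\max_{i\in S}x^i_l$, which is $2\delta/(1+\delta)$ for a pair.

The same task is studied as correlated sampling [4, 9]. Bavarian et al. [3] and Angel and Spinka [2] showed that the factor 2 cannot be lowered when $n$ and $k$ are unbounded. For $k$ labels, Li and Anantharam [13] placed the best factor between $2-2/k$ and $\min\{2,(k+1)/3\}$. For sets, lower bounds linear in $|S|$ were obtained from colorings of a subdivided simplex [7, 15]. Recent work has turned to rounding on the hypersimplex [1, 6].

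We ask how the guarantees in (1) depend on the number of objects. Unlike the geometric rounding, our schemes inspect the input points before choosing a partition. This is always possible when rounding a linear program.

**The Hub Location and Metric Labeling Problems.** The *anchored rounding* satisfies (1) and is, in addition, exactly optimal for every set containing one prescribed object. Choosing that object at random gives

$$\Pr(S\text{ is split})\le(1-1/n)\,\rho(S)\quad\text{for all }S.$$

For pairs the factor is $2-2/n$. This matches the lower bounds in [2, 10], and it improves on $2\delta/(1+\delta)$ exactly when $0<\delta<1/(n-1)$. As a consequence, the integrality gap of uniform metric labeling with $n$ objects and $k\ge n$ labels is exactly $2-2/n$.

Coupling each object optimally to a random reference object is an old idea. It is recorded in [2, Eq. (1)], where it bounds the unweighted sum over pairs but not individual pairs. Our first step is the classical maximal coupling with a shared acceptance test, which also appears in [16]. The new point is that the rejected objects can be coupled so that sets missing the reference still satisfy (1).

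**The Consistent Labeling Problem.** For large sets the improvement is much greater. Given $\varepsilon>0$, the *smoothed rounding* satisfies

$$\Pr(S\text{ is split})\le e\Big(1+2\ln\frac n{|S|}\Big)\varepsilon\quad\text{for all }S\text{ with }\alpha(S)\le\varepsilon.$$

The logarithm can be replaced by a multiple of the doubling dimension of the input. For minimizing the largest splitting probability over an unweighted family of sets, the approximation ratio falls from $\max|S|$ [8, 11] to $O(\log n)$.

A new algorithm is needed for this. Suppose every object has mass $1-\varepsilon$ on a common label and mass $\varepsilon$ on a label of its own. Then $\alpha=\varepsilon$ for the whole set, but the geometric rounding splits it with probability $n\varepsilon/(1+(n-1)\varepsilon)$.

Our smoothing weights are those of the exponential mechanism [14]. Averaging over nearby centers is a standard device in Lipschitz extension [12].

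**Table 1.** Guarantees for unbiased rounding of $n$ points. The lower bounds place no restriction on $k$.

| Ratio bounded | Earlier [8, 10, 11] | This paper | Lower bound |
|---|---|---|---|
| $\Pr(\text{split})/\delta$, all pairs | $2$ | $2-2/n$ | $2-2/n$ [2, 10] |
| $\Pr(\text{split})/\rho$, all sets | $1$ | $1-1/n$ | $1-1/n$ [2] |
| $\Pr(\text{split})/\varepsilon$, sets of size at most $r$ with $\alpha\le\varepsilon$ | $r$ | $O(\min\{r,\log n\})$ | $\Omega(\min\{r,\log n\})$ if $\varepsilon\le1/\log_2n$ |
| $\Pr(\text{split})/\alpha$, all sets | $n$ | $(n+1)^2/(4n)$ | $n^{1/17}/12$ for infinitely many $n$ |

Section 2 presents the anchored rounding, and Section 3 applies it to hub location and metric labeling. Section 4 presents the smoothed rounding and the last two lower bounds of the table. Section 5 lists open questions.

## 2. The Anchored Rounding Algorithm

Let $\Delta_k$ be the simplex of probability vectors on $[k]=\{1,\dots,k\}$. The input is $x^1,\dots,x^n\in\Delta_k$ with $n\ge2$.

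A *ticket* is a pair $(l,t)\in[k]\times[0,1)$, and $l$ is its label. For a set of tickets, $|\cdot|$ denotes total length. The region of $x\in\Delta_k$ is

$$R(x)=\{(l,t):t<x_l\},$$

so $|R(x)|=1$. Put $R_i=R(x^i)$. If $I=\bigcap_{i\in S}R_i$ and $U=\bigcup_{i\in S}R_i$, then

$$\alpha(S)=1-|I|,\qquad\rho(S)=|U\setminus I|.$$

Both of our schemes use the procedure of Kleinberg and Tardos [10], applied to regions that may have different measures.

**The first-ticket procedure.** Each participating object $i$ has a region $B_i$ of positive measure. While some object is unserved, draw a ticket uniformly from the union of the regions of the unserved objects. Give it to every unserved object whose region contains it.

**Lemma 1.** *The procedure ends within $n$ rounds, and the ticket of object $i$ is uniform on $B_i$. For measurable $C\subseteq\bigcap_{i\in S}B_i$, the probability that all of $S$ is served in one round by a ticket in $C$ is $|C|/|\bigcup_{i\in S}B_i|$.*

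*Proof.* Each round serves at least one object. Until a member of $S$ is served, every draw is uniform on a superset of $\bigcup_{i\in S}B_i$. The first ticket to fall in this union is therefore uniform on it. This proves the last claim, and the case $S=\{i\}$ proves the second. □

**Algorithm: the Anchored Rounding with anchor $z\in\Delta_k$.**

1. Draw a ticket $T$ uniformly from $Z=R(z)$.
2. Give $T$ to every object $i$ with $T\in R_i$.
3. Run the first-ticket procedure on the remaining objects, with regions $B_i=R_i\setminus Z$.
4. Each object takes the label of its ticket.

Object $i$ reaches Step 3 with probability $|Z\setminus R_i|$. This equals $|B_i|$, because $|Z|=|R_i|$. Hence, almost surely, every region used in Step 3 has positive measure.

### 2.1 Analysis of the Anchored Rounding

**Theorem 2.** *For every anchor $z$, the following hold.*

1. *The anchored rounding is unbiased.*
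2. *Every set $S$ is split with probability at most $\rho(S)$.*
3. *If $z=x^p$ and $p\in S$, then $S$ is split with probability exactly $\alpha(S)$.*

*The upper bounds in 2 and 3 also hold for the larger event that $S$ is not served by a single draw.*

*Proof.* (1) Step 2 gives object $i$ a ticket with density 1 on $R_i\cap Z$. The object reaches Step 3 with probability $|B_i|$ and then receives a uniform ticket of $B_i$. Its ticket is therefore uniform on $R_i$.

(2) Let $I$ and $U$ be as above. If $T\in I$, then $T$ serves all of $S$. The event $T\in U\setminus I$ has probability $|(U\setminus I)\cap Z|$, and we count it as a failure.

The remaining event is $T\notin U$. Since $|U|\ge1$, its probability satisfies

$$|Z\setminus U|=1-|Z\cap U|\le|U|-|Z\cap U|=|U\setminus Z|.\tag{2}$$

If this probability is zero we are done. Otherwise, condition on any $T\notin U$. All of $S$ enters Step 3, with regions whose intersection is $I\setminus Z$ and whose union is $U\setminus Z$. By Lemma 1, the conditional probability of failure is $|(U\setminus I)\setminus Z|/|U\setminus Z|$. By (2), the total probability of failure is at most

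$$|(U\setminus I)\cap Z|+|(U\setminus I)\setminus Z|=\rho(S).$$

(3) Here $I\subseteq Z$, so $T$ serves all of $S$ with probability $|I|=1-\alpha(S)$. Conversely, an unbiased rounding gives label $l$ to all of $S$ with probability at most $\min_{i\in S}x^i_l$. □

We now choose the anchor at random.

**Theorem 3.** *Choose $p$ uniformly from $[n]$ and run the anchored rounding with $z=x^p$. The result is unbiased, and every set $S$ of size $r$ satisfies*

$$\Pr(S\text{ is split})\le\Big(1-\frac1n\Big)\rho(S)\qquad\text{and}\qquad\Pr(S\text{ is split})\le\frac{r(n-r+1)}n\,\alpha(S).$$

*In particular, if $\hat x^i$ is the vertex to which $x^i$ is rounded, then for all $i,j$,*

$$E\|\hat x^i-\hat x^j\|_1\le\Big(2-\frac2n\Big)\|x^i-x^j\|_1.$$

*Proof.* By Theorem 2,

$$\Pr(S\text{ is split})\le\frac rn\,\alpha(S)+\Big(1-\frac rn\Big)\rho(S).\tag{3}$$

The $r$ sets $R_i\setminus I$, for $i\in S$, each have measure $\alpha(S)$. Every ticket of $U\setminus I$ lies in at least one and at most $r-1$ of them. Hence

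$$\rho(S)\le r\,\alpha(S)\le(r-1)\rho(S).$$

Substituting the right inequality into (3) gives the first bound, and substituting the left gives the second. For a pair, $\rho(S)=\|x^i-x^j\|_1$, and distinct vertices are at $\ell_1$ distance 2. □

The constant $1-1/n$ is optimal for every set size and at every small scale. The example comes from [10] and [2, Sections 2.4 and 3.1]. We include the argument for completeness.

**Theorem 4.** *Let $2\le r\le n$ and $0<\theta\le1$. Let $x^i$ have mass $1-\theta$ on a label $0$ and mass $\theta/(n-1)$ on each label of $[n]\setminus\{i\}$. Every unbiased rounding splits some $r$-set $S$ with probability at least $(1-1/n)\rho(S)$.*

*Proof.* Every $r$-set has $\rho(S)=r\theta/(n-1)$. Since $\alpha([n])=\theta$, the whole set is split with probability at least $\theta$.

In that event some label is used by exactly $c$ objects, where $1\le c\le n-1$. By convexity in $c$, the number of unsplit $r$-sets is at most

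$$\binom cr+\binom{n-c}r\le\binom{n-1}r.$$

So at least a fraction $r/n$ of the $r$-sets are split. The average splitting probability is therefore at least $\theta r/n=(1-1/n)\rho(S)$. □

**Remark.** Step 3 may instead use the geometric rounding, which makes the total time $O(nk)$. Put $v^i=(x^i-z)_+$, draw independent unit exponentials $a_l$, and give object $i$ the label minimizing $a_l/v^i_l$. This label has law proportional to $v^i$.

All of $S$ receives $l$ whenever $a_l/\min_Sv^i_l<a_j/\max_Sv^i_j$ for every $j\ne l$. That event has probability at least $\min_Sv^i_l/\sum_j\max_Sv^i_j$. Summing over $l$ gives $|I\setminus Z|/|U\setminus Z|$, so the bounds on splitting probabilities are unchanged.

## 3. The Hub Location and Metric Labeling Problems

In uniform metric labeling we are given costs $c_{il}\ge0$ and weights $w_{ij}=w_{ji}\ge0$. We seek labels that minimize

$$\sum_ic_{i,L_i}+\sum_{i<j}w_{ij}\mathbf 1[L_i\ne L_j].$$

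With cities as objects and hubs as labels, this is the equilateral case of the fixed-hub single allocation problem [8]. The standard relaxation minimizes $P+Q$ over $x^1,\dots,x^n\in\Delta_k$, where

$$P=\sum_{i,l}c_{il}x^i_l,\qquad Q=\sum_{i<j}w_{ij}\,\delta(x^i,x^j).$$

Assume that some weight is positive. Let $\tau$ be the fractional vertex cover number of the graph of positive weights. That is, $\tau$ is the minimum of $\sum_iu_i$ over $u\ge0$ with $u_i+u_j\ge1$ whenever $w_{ij}>0$. Taking $u\equiv1/2$ shows that $\tau\le n/2$.

**Theorem 5.** *From any fractional solution, a labeling of cost at most*

$$P+(2-1/\tau)Q\le P+(2-2/n)Q$$

*can be found in deterministic polynomial time. For $n$ objects and $k\ge n$ labels, the integrality gap is exactly $2-2/n$.*

*Proof.* Put $Q_p=\sum_{j\ne p}w_{pj}\delta(x^p,x^j)$. An optimal fractional cover $u$ satisfies $\sum_pu_pQ_p\ge Q$, so the largest $Q_p$ is at least $Q/\tau$. Anchor at that object.

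Charge a pair whenever its members are served by different draws. This can only overestimate the cost. By Theorem 2, the expected total charge, including assignment costs, is at most $P+2Q-Q_p$.

We derandomize by conditional expectations. After Step 2, or after any round of Step 3, Lemma 1 gives the conditional expectation of every charge:

- An unserved object $i$ pays the average of $c_{il}$ over $B_i$.
- A pair of unserved objects pays $w_{ij}\big(1-|B_i\cap B_j|/|B_i\cup B_j|\big)$.
- All other charges are already determined.

The coordinates $x^i_l$ divide the tickets into at most $k(n+1)$ intervals, and tickets in one interval have the same effect. At each draw, choose an interval of positive probability that minimizes the conditional expectation. At most $n$ draws are needed.

For the lower bound, use the example of [10]: take $w_{ij}=1$, $c_{ii}=n$, and $c_{il}=0$ for $l\in[n]\setminus\{i\}$. Any further labels cost $n$. Every labeling costs at least $n-1$. The points of Theorem 4 with $\theta=1$ have fractional cost $n/2$. □

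## 4. The Consistent Labeling Problem

### 4.1 The Smoothed Rounding Algorithm

The factor $|S|$ in (1) appears when each member of $S$ has a little mass that the others lack. Each of these small parts gets its own chance to split $S$.

We therefore first replace each point by an average of nearby points. Members of $S$ use comparable averaging weights, so their new regions have a small union. The bias this introduces is removed afterwards by an acceptance test. The test never rejects a ticket common to all the original regions of $S$.

**Algorithm: the Smoothed Rounding with tolerance $\varepsilon>0$ and a nonempty finite list $N$ of centers in $\Delta_k$.**

1. For every object $i$ compute
$$\omega_i(z)=\frac{e^{-\delta(x^i,z)/\varepsilon}}{\sum_{z'\in N}e^{-\delta(x^i,z')/\varepsilon}},\qquad y^i=\sum_{z\in N}\omega_i(z)\,z.$$
2. Run the first-ticket procedure with regions $R(y^i)$.
3. Object $i$ keeps its ticket if that ticket lies in $R_i$. Otherwise it draws a new ticket uniformly from $R_i\setminus R(y^i)$.
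4. Each object takes the label of its ticket.

For a single object, this is the anchored rounding with anchor $y^i\in\Delta_k$. The smoothed rounding is therefore unbiased.

### 4.2 Analysis of the Smoothed Rounding

**Lemma 6.** *Suppose $\alpha(S)\le\varepsilon$. For $z\in N$ put*

$$D(z)=\frac1\varepsilon\min_{i\in S}\delta(x^i,z),\qquad\pi(z)=\frac{e^{-D(z)}}{\sum_{z'\in N}e^{-D(z')}},$$

*and let $\bar D=\sum_z\pi(z)D(z)$. Then*

$$\Pr(S\text{ is split})\le e\,(1+2\bar D)\,\varepsilon.$$

*Proof.* Any two points of $S$ are within $\delta$-distance $\alpha(S)\le\varepsilon$ of each other. Hence, for $i\in S$,

$$D(z)\le\delta(x^i,z)/\varepsilon\le D(z)+1,\qquad\text{and so}\qquad\omega_i(z)\le e\,\pi(z).\tag{4}$$

Let $b_l=\min_{i\in S}x^i_l$, and define

$$p_l=e\sum_z\pi(z)(z_l-b_l)_+,\qquad q_l=e\sum_z\pi(z)(b_l-z_l)_+.$$

Since $y^i_l-b_l=\sum_z\omega_i(z)(z_l-b_l)$, inequality (4) gives

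$$b_l-q_l\le y^i_l\le b_l+p_l\qquad\text{for all }i\in S.\tag{5}$$

Put $V=\bigcup_{i\in S}R(y^i)$ and $C=\{(l,t):0\le t<b_l-q_l\}$. For every $i\in S$, the set $C$ lies in both $R(y^i)$ and $R_i$. If a ticket of $C$ serves all of $S$ in Step 2, then every member keeps it.

Using Lemma 1, the bound $|V|\ge1$, and (5), we get

$$\Pr(S\text{ is split})\le\frac{|V\setminus C|}{|V|}\le\sum_l(p_l+q_l)=e\sum_z\pi(z)\|z-b\|_1.$$

Finally, take $i\in S$ with $x^i$ nearest to $z$. Then

$$\|z-b\|_1\le\|z-x^i\|_1+\|x^i-b\|_1=2\varepsilon D(z)+\alpha(S),$$

and the lemma follows. □

A metric space has *doubling dimension at most $\kappa$* if every closed ball can be covered by at most $2^\kappa$ closed balls of half its radius.

**Theorem 7.** *Fix $\varepsilon>0$.*

1. *With centers $x^1,\dots,x^n$, the smoothed rounding splits every set $S$ having $\alpha(S)\le\varepsilon$ with probability at most*
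$$e\Big(1+2\ln\frac n{|S|}\Big)\varepsilon.$$
2. *Suppose the input has doubling dimension at most $\kappa$ under $\delta$, where $\kappa\ge1$. Then the centers can be chosen so that every such set is split with probability at most $60\kappa\varepsilon$.*

*Proof.* (1) We have $D(x^i)=0$ for $i\in S$. By Jensen's inequality,

$$e^{\bar D}\le\sum_z\pi(z)e^{D(z)}=\frac n{\sum_ze^{-D(z)}}\le\frac n{|S|}.$$

Now apply Lemma 6.

(2) Put $s=2\kappa\varepsilon$. Let $N$ be a maximal set of input points with pairwise distances greater than $s$. Every input point is within $s$ of a center, so

$$\sum_ze^{-D(z)}\ge e^{-2\kappa}.$$

Fix $i\in S$ and an integer $t\ge1$. Halving $\lceil\log_2(2t)\rceil$ times covers the ball of radius $ts$ about $x^i$ by at most $(4t)^\kappa$ balls of radius at most $s/2$. Each of these holds at most one center.

Group the centers according to $(t-1)s\le\delta(x^i,z)<ts$. By (4) and $\kappa\ge1$,

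$$\sum_ze^{-D(z)/2}\le e^{1/2}\sum_{t\ge1}\big(4te^{1-t}\big)^\kappa\le e^{1/2}\Big(\frac4{(1-1/e)^2}\Big)^\kappa\le e^{1/2}\,11^\kappa.$$

Jensen's inequality now gives

$$\bar D\le2\ln\frac{\sum_ze^{-D(z)/2}}{\sum_ze^{-D(z)}}\le1+(2\ln11+4)\kappa\le10\kappa.$$

By Lemma 6, the probability of a split is at most $21e\kappa\varepsilon\le60\kappa\varepsilon$. □

We apply this to the problem of minimizing inconsistency considered in [11] and [8, Section 5.1]. Each object has a list of allowed labels, and a family $\mathcal C$ of sets with weights $w_S>0$ is given. We seek a distribution on allowed labelings that minimizes $\max_{S\in\mathcal C}w_S\Pr(S\text{ is split})$. The guarantee in [8, 11] is $\max_{S\in\mathcal C}|S|$.

**Corollary 8.** *With equal weights, this problem has a polynomial-time $O(\log n)$-approximation for sets of any size. With arbitrary weights, it has a polynomial-time approximation of ratio $\max_{S\in\mathcal C}|S|(n-|S|+1)/n$. For pairs, which model separating decompositions in [11], this ratio is $2-2/n$.*

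*Proof.* Solve the linear program

$$\begin{array}{lll}\text{Minimize}&\lambda\\ \text{Subject to}&x^i\in\Delta_k\text{ is supported on the list of }i,&i\in[n],\\ &b_{S,l}\le x^i_l,&S\in\mathcal C,\ i\in S,\ l\in[k],\\ &w_S\big(1-\sum_lb_{S,l}\big)\le\lambda,&S\in\mathcal C.\end{array}$$

Any distribution on allowed labelings gives a feasible solution of the same value: take its marginals, and let $b_{S,l}$ be the probability that all of $S$ receives $l$. So the program is a relaxation. Its solution has $w_S\alpha(S)\le\lambda$, and an unbiased rounding respects the lists.

For arbitrary weights, or when $\lambda=0$, use Theorem 3. For unit weights and $\lambda>0$, use Theorem 7 with $\varepsilon=\lambda$.

Exact exponentials are not needed. Replace each exponential in Step 1 by zero if it is below $1/n$, and otherwise by a rational within a factor 2 of it. The exact normalizing sum is at most twice its retained part, since the retained part includes the term 1. Thus the weight bound in (4) holds with a larger absolute constant, and unbiasedness is unaffected. □

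### 4.3 Lower Bounds

We first show that Theorem 7 has the right order. The argument is in the spirit of the simplex-coloring bounds of [7, 15], and it keeps track of the number of objects.

**Theorem 9.** *Let $m\ge2$ be an integer and $0<\varepsilon\le1/(m+1)$. There is an input of at most $4^m$ points on which every unbiased rounding splits some set $S$, with $|S|=m$ and $\alpha(S)=\varepsilon$, with probability at least $(m+1)\varepsilon/2$.*

*Consequently, let $n\ge16$, $r\ge2$ and $0<\varepsilon\le1/3$, and let $k$ be unrestricted. For unbiased rounding of $n$ points, the best worst-case splitting probability over sets with $|S|\le r$ and $\alpha(S)\le\varepsilon$ is*

$$\Theta\big(\min\{1,\ \varepsilon r,\ \varepsilon\log n\}\big).$$

*Proof.* Put $\theta=(m+1)\varepsilon$. The objects are the $(m+1)$-subsets $B$ of $[2m]$. Object $B$ has mass $\varepsilon$ on each of its elements and mass $1-\theta$ on a label $0$.

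For an $m$-subset $A$, let $S_A$ consist of the $m$ objects containing $A$. Then $\alpha(S_A)=\varepsilon$. If $S_A$ is unsplit, its label lies in $A\cup\{0\}$.

Fix an outcome of positive probability. Call $A$ *bad* if $S_A$ is split. Call it *good* if $S_A$ is unsplit with a nonzero label $l(A)$.

Let $A$ be good and $j\in[2m]\setminus A$. Then $A'=(A\setminus\{l(A)\})\cup\{j\}$ is bad, because the object $A\cup\{j\}$ belongs to $S_{A'}$ and has a label outside $A'\cup\{0\}$. So the $m$-subsets containing $A\setminus\{l(A)\}$ are $A$ itself and $m$ bad sets.

In particular, the map $A\mapsto A\setminus\{l(A)\}$ is injective on good sets. Each image lies in $m$ bad sets, and each bad set contains at most $m$ images. There are therefore at least as many bad sets as good ones.

Every $A$ is good or bad with probability at least $\theta$, because a fixed member of $S_A$ has a nonzero label with that probability. Averaging over $A$ shows that some $A$ is bad with probability at least $\theta/2$.

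For the consequence, take

$$m=\min\{r,\ \lfloor\log_4n\rfloor,\ \lfloor1/\varepsilon\rfloor-1\}$$

and repeat points until there are $n$ of them. The upper bound is the better of Theorems 3 and 7. □

Theorem 3 handles all values of $\alpha(S)$ at once, whereas Theorem 7 fixes a tolerance. The next theorem shows that a logarithmic bound requires such a restriction.

**Theorem 10.** *For every power of two $h\ge2$ there is an input of $n=h^{17}$ points with the following property. If an unbiased rounding satisfies $\Pr(S\text{ is split})\le\Gamma\alpha(S)$ for all $S$, then $\Gamma\ge h/12$.*

*Proof.* Let $m=8\log_2h$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}<1/h$ of $\{0,1\}^m$. We can therefore choose greedily $h$ words $g_1,\dots,g_h$ at pairwise distance at least $m/4$, starting with $g_1=0^m$ and $g_2=1^m$.

Put $W=[m]\times\{0,1\}$ and $W_j=\{(t,g_j(t)):t\in[m]\}$. Then $W_1$ and $W_2$ partition $W$. Also

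$$2^{|W_j|}=h^8,\qquad 2^{|W_i\cap W_j|}\le h^6\quad(i\ne j).$$

*The input.* The labels are the pairs $(j,\sigma)$ with $j\in[h]$ and $\sigma\in\{0,1\}^{W_j}$. We call $j$ the *type* of the label. The objects are the $h^{17}$ pairs $(v,i)$ with $v\in\{0,1\}^W$ and $i\in[h]$.

Object $(v,i)$ is uniform on all labels except the $h-1$ labels $(j,v|_{W_j})$ with $j\ne i$. Every support thus has size $K=h^9-h+1\ge h^9/2$.

*Two families of sets.* For each $v$, let $S_v=\{(v,i):i\in[h]\}$. Its common support omits exactly the $h$ labels $(j,v|_{W_j})$, so $\alpha(S_v)=1/K$.

An *$i$-cube* is a subset of $\{0,1\}^W$ obtained by fixing the coordinates outside $W_i$. For each $i$, the $i$-cubes partition $\{0,1\}^W$ into $h^8$ parts. For an $i$-cube $Y$, let $S_{Y,i}=\{(v,i):v\in Y\}$. Its common support omits

$$\sum_{j\ne i}2^{|W_i\cap W_j|}\le h^7$$

labels, so $\alpha(S_{Y,i})\le h^7/K$. Every set in either family is therefore split with probability at most $\Gamma h^7/K$.

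*A reference label.* Fix $v_0$, and let $L$ be the label of object $(v_0,2)$. Given an $i$-cube $Y$, choose $v\in Y$, and let $v'$ agree with $v_0$ on $W_1$ and with $v$ on $W_2$. Let $Y_1$ be the 1-cube containing $v$ and $v'$, and let $Y_2$ be the 2-cube containing $v'$ and $v_0$.

Consecutive sets in the list

$$S_{Y,i},\quad S_v,\quad S_{Y_1,1},\quad S_{v'},\quad S_{Y_2,2}$$

intersect, and the last set contains $(v_0,2)$. So all of $S_{Y,i}$ receives the label $L$, except with probability at most $5\Gamma h^7/K$.

*Counting splits.* Call $(Y,i)$ *active* if $L$ has type $i$ and all of $S_{Y,i}$ receives $L$. The expected number of active pairs is at least

$$\sum_{i=1}^hh^8\Big(\Pr(L\text{ has type }i)-\frac{5\Gamma h^7}K\Big)=h^8\Big(1-\frac{5\Gamma h^8}K\Big).$$

Suppose $(Y,i)$ is active and $L=(i,\sigma)$. There is a unique $v\in Y$ with $v|_{W_i}=\sigma$. Object $(v,i)$ has label $L$, which is outside the common support of $S_v$. Hence $S_v$ is split.

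In any one outcome, all active pairs have the same $i$, so they yield distinct $v$. The expected number of split sets $S_v$ is at most $h^{16}\Gamma/K$. It follows that

$$1-\frac{5\Gamma h^8}K\le\frac{\Gamma h^8}K,$$

and so $\Gamma\ge K/(6h^8)\ge h/12$. □

## 5. Remarks and Open Questions

For $n$ input points and an unrestricted number of labels, the optimal constant in the first inequality of (1) is $1-1/n$, and the optimal stretch is $2-2/n$. At a fixed tolerance, the factor $|S|$ can be replaced by $O(\log n)$, and Theorem 9 determines the resulting worst case up to constants.

Three questions remain.

1. For $\delta>1/(n-1)$, the earlier bound $2\delta/(1+\delta)$ is better than ours. Can a single unbiased rounding achieve the smaller of the two bounds on every pair?
2. For all sets and all tolerances at once, Theorems 3 and 10 place the optimal ratio between $\Omega(n^{1/17})$ and $(n+1)^2/(4n)$. What is the true exponent?
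3. Theorem 9 limits unbiased rounding of a given input. It is not a computational hardness result. Can another method improve the $O(\log n)$ ratio in Corollary 8?
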